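\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{The Sanitizer Key Rate of\\ Unconditionally Secure Access Control Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In access control encryption (ACE), a sanitizer enforces a policy on encrypted traffic without learning who talks to whom. The one-time, unconditionally secure scheme of Li and Chow gives the sanitizer at least nine key bits per message bit for every edge of the policy graph. We ask which property of the graph actually governs this key. For long messages and vanishing statistical distance, there are two answers. If sanitized ciphertexts are asymptotically as short as messages, the optimal number of key bits per message bit is exactly $n-c+1$, for $n$ parties and $c$ sink strongly connected components. If they may be longer by a policy-dependent factor, it lies between $\nu+1$ and $5\nu+1$, where $\nu$ is the matching number. For $d$ senders with a common receiver, doubling the sanitized ciphertext changes the cost from $d+1$ to at most $4$. For policies of bounded matching number, we also determine the cost at every expansion $1+1/k$ up to a constant factor. The lower bounds hold for all schemes, linear or not. The constructions are non-explicit and use alignment ideas from conditional disclosure of secrets.
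\end{abstract}

\section{Introduction}

An information flow policy says who may write to whom. In the Bell--LaPadula policy~\cite{BL}, for instance, messages may only travel up a chain of clearance levels. Access control encryption (ACE), due to Damg{\aa}rd, Haagh, and Orlandi~\cite{DHO}, enforces such a policy through a \emph{sanitizer}, which transforms every ciphertext before broadcasting it. Permitted messages survive the transformation, and anything else becomes noise. The sanitizer learns neither the message nor its endpoints.

Li and Chow~\cite{LC} showed that a single transmission can be protected in this way against unbounded adversaries. Their sanitizer stores a secret matrix for each permitted pair. For a policy graph with edge set $E$, its key is at least $9|E|$ times as long as the message. This key is the one secret that all traffic depends on, and it belongs to a party that never knows which edge is in use. \emph{Which property of the policy determines how much the sanitizer must remember?}

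It turns out not to be the number of edges. Call the ratio of the sanitizer key length to the message length the \emph{key rate}, and the corresponding ratio for the sanitized ciphertext the \emph{expansion}. For long messages, the optimal key rate is governed by the largest forest of the policy when the expansion is $1$, and by the largest matching when the expansion is unrestricted. The two can be arbitrarily far apart.

\head{Technical Overview.}
View a ciphertext as a query to the sanitizer key, and the sanitized ciphertext as the answer. The answer to a random query must be unpredictable even to all parties together. An honest query looks random to everyone except its sender and receiver, yet these two can predict $\ell$ bits of its answer, where $\ell$ is the message length. So each edge of a matching uses up $\ell$ bits of the key, and $\ell$ bits must be left over.

Without expansion, those $\ell$ bits are the entire answer. Then even senders with a common receiver use up separate parts of the key. With expansion, a receiver only needs to know a part of each answer. We arrange for these parts to lie in one small subspace of the key, however many senders there are.

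\head{Challenges.}
The sanitizer may collude with other parties to identify a sender. Hence it cannot be told which part of its answer the receiver knows, and neither can the senders. A malicious sender may also hold a receiver's key and use it to bias the broadcast, or may combine several legitimate queries into a new one. We handle these problems once, by a general transformation from a linear-algebraic object, which we call a pad design, to an ACE scheme.

\head{Summary of Contribution.}
We work in the one-time model of~\cite{LC}. The first three results concern a fixed policy on $n$ parties, in the limit of long messages and vanishing statistical distance.
\begin{itemize}
\item At expansion $1$, the optimal key rate is exactly $n-c+1$, where $c$ counts the strongly connected components with no outgoing edge (Theorem~\ref{thm:one}).
\item With unrestricted expansion, it lies between $\nu+1$ and $5\nu+1$, where $\nu$ is the matching number (Theorem~\ref{thm:matching}). For Bell--LaPadula it is exactly $n$, against $9\binom n2$ in~\cite{LC}. For a single pair it is $2$, against $9$.
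\item At expansion $1+1/k$, we give a combinatorial formula for the optimal key rate. It is tight up to a constant factor whenever $\nu$ is bounded or $k\ge n^{\Omega(1)}$ (Theorem~\ref{thm:tradeoff}). For $d$ senders and one receiver, it gives $\Theta(\min\{d,k\})$.
\item Savings are also possible for one-bit messages. For $d$ senders, one receiver, and statistical distance $d^{-O(1)}$, a sanitizer key of $d^{o(1)}$ bits suffices (Theorem~\ref{thm:short}).
\end{itemize}
Our schemes use public permutations obtained by the probabilistic method, and approaching the stated rates can take exponentially long messages. Unlike the scheme of~\cite{LC}, they are not claimed to be computationally efficient.

\head{Related Works.}
Other ACE schemes, such as~\cite{DHO,KW,WC}, are computationally secure. Li and Chow~\cite{LC} leave open how key sizes should scale with the message size. We know of no earlier lower bound on the sanitizer key in their model, nor of a study of its dependence on the policy. Entropy bounds for key predistribution~\cite{Blundo} and anonymous communication~\cite{Sun} concern models without a no-write rule.

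Our constructions draw on conditional disclosure of secrets (CDS)~\cite{GIKM}. The indexing in Lemma~\ref{lem:star} is adapted from the amortized CDS protocols of Applebaum \emph{et al.}~\cite{AARV} and Applebaum and Arkis~\cite{AA}. Similar shifts appear in zigzag codes~\cite{TWB}, and the effect is a form of interference alignment~\cite{CJ}. Li and Sun~\cite{LS} study CDS from an alignment viewpoint. Section~\ref{sec:short} modifies the matching vector CDS of Liu, Vaikuntanathan, and Wee~\cite{LVW}. CDS only has to hide a secret, whereas ACE must make the whole output uniform under a maliciously chosen input. Lemma~\ref{lem:mix} is a variant of the usual counting argument for samplers (see~\cite{Zuc}); Dhar and Dvir~\cite{DD} prove a related property of linear maps. We authenticate by hashing in the manner of Wegman and Carter~\cite{WegC}.

\head{Notations.}
Let $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$, and $K_B=(K_i)_{i\in B}$. We use $\log$ for the binary logarithm, $\mathrm{SD}$ for statistical distance, and $\bar f$ for the average of a function $f$ on a finite set. An edge $(a,b)$ has tail $a$ and head $b$.

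\section{Problem Setting}

We recall the model of~\cite{LC}. A policy is a nonempty set $E$ of directed edges on $[n]$, without loops. An authority samples a sanitizer key $K_0$ and party keys $K_1,\ldots,K_n$. To send $M\in\mathcal M$ along $(a,b)\in E$, party $a$ submits $C\leftarrow\mathsf{Enc}(a,b,K_a,M)\in\mathcal C$. The sanitizer broadcasts $C'\leftarrow\mathsf{San}(K_0,C)\in\mathcal C'$. All alphabets are finite, and messages are independent of the keys. Encryption and sanitization may use private coins, which do not count as key.

\begin{defn}[Correctness]
For every $(a,b)\in E$, we always have $\mathsf{Dec}(a,b,K_b,C')=M$.
\end{defn}

\begin{defn}[Perfect no-read rule]
For every $(a,b)\in E$, the ciphertext $C$ is uniform on $\mathcal C$ given $M$, $K_0$, and $K_{[n]\setminus\{a,b\}}$.
\end{defn}

\begin{defn}[No-write rule with distance $\epsilon$]
Let $A,B\subseteq[n]$ be sets, possibly empty or overlapping, with no edge from $A$ to $B$. Whenever a \emph{leaker} computes $\tilde C\in\mathcal C$ from $K_A$, the output $\tilde C'\leftarrow\mathsf{San}(K_0,\tilde C)$ looks uniform to a \emph{listener} holding $K_B$:
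\[
\mathrm{SD}\big(p_{\tilde C',K_B},\ \mathrm{Unif}(\mathcal C')\times p_{K_B}\big)\le\epsilon .
\]
\end{defn}

Write $\ell=\log|\mathcal M|$ and $\lambda=\log|\mathcal C'|$, and let $\kappa$ be the length of $K_0$ in bits.

\begin{defn}[Key rate]
For $\alpha\ge1$, let $\sigma(E,\alpha)$ be the infimum of all $\rho$ such that, for every $\delta>0$, some scheme for $E$ has
\[
\ell\ge1/\delta,\qquad \epsilon\le\delta,\qquad \lambda\le(\alpha+\delta)\ell,\qquad \kappa\le\rho\ell .
\]
Let $\sigma(E)=\inf_\alpha\sigma(E,\alpha)$.
\end{defn}

The matching number $\nu(E)$ is the largest number of vertex-disjoint edges. A \emph{star} is a set of edges with a common head. A \emph{forest} is a set of edges with distinct tails and no directed cycle. The largest size of a forest in $E$ is
\[
\varphi(E)=n-c(E),
\]
where $c(E)$ counts the \emph{sink components}, i.e., the strongly connected components that no edge leaves. Indeed, in each sink component some party is not a tail of the forest. Conversely, we can pick a root in each sink component and give every other party the first edge of a shortest path to the set of roots.

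For $Q\subseteq[n]$, let $E-Q$ be the graph obtained by deleting the parties in $Q$. Let $B(a)=\{b:(a,b)\notin E\}$, and note that $a\in B(a)$.

\head{Comparisons.}
In this notation, the shortest sanitizer key in~\cite{LC} gives $\sigma(E,3|E|)\le9|E|$. Expansion refers only to the broadcast $C'$. Our lower bounds allow $C$ and the party keys to be arbitrarily long. They do use the fact that the no-read rule covers a sanitizer colluding with all uninvolved parties.

\section{Our Scheme from Pad Designs}\label{sec:compile}

Consider first a scheme that fails. The sanitizer holds a random matrix $\bX$. A ciphertext carries a tag $t$, which selects a public matrix $\bG(t)$, and the sanitizer adds the pad $\bG(t)\bX$ to the payload. Each receiver is given the pads of its senders.

This fails in three ways. A leaker that knows a pad can cancel it and dictate the broadcast. A leaker may derive a new tag whose pad is known to the listener. Finally, if two edges share a tag, the sanitizer and one receiver can recognize traffic to the other. We will replace addition by a permutation selected by the pad, hide tags behind secret labels, and split each pad between sender and receiver. What remains is the following requirement on the matrices.

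\begin{defn}[Pad design]
An $(R,N,L)$ \emph{pad design} for $E$ over a finite field $\F$ consists of a finite set $\mathcal T$ of tags, matrices $\bG(t)\in\F^{N\times R}$ for $t\in\mathcal T$, and jointly distributed random pairs $(t_e,I_e)_{e\in E}$, where $t_e\in\mathcal T$ and $I_e$ is a set of $L$ row indices.

For $B\subseteq[n]$, let $\cW_B$ be the span of the rows $I_e$ of $\bG(t_e)$, over all edges $e$ with both endpoints in $B$. A tag $t$ is \emph{free for} $B$ if the $N$ rows of $\bG(t)$ are linearly independent modulo $\cW_B$. For a design with \emph{error} $\delta$, we require:
\begin{enumerate}
\item[(D1)] For each $e=(a,b)$, the tag $t_e$ is uniform given all $t_{e'}$ with the tail of $e'$ outside $\{a,b\}$ and all $I_{e'}$ with the head of $e'$ outside $\{a,b\}$.
\item[(D2)] For each $e=(a,b)$, the tag $t_e$ is free for $B(a)$ with probability at least $1-\delta$.
\item[(D3)] An independent uniform tag is free for $[n]$ with probability at least $1-\delta$.
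\end{enumerate}
\end{defn}

The next lemma supplies the permutations. Their output is nearly uniform even if the payload $y$ is chosen with knowledge of $u$ and $s$, provided that a short seed $r$ stays secret.

\begin{lem}\label{lem:mix}
Let $0<\delta<1$. Let $\mathcal U,\mathcal S,\mathcal Y,\mathcal R$ be nonempty finite sets with $|\mathcal Y|\le\delta^3|\mathcal U|$ and $|\mathcal R|=\lceil\delta^{-3}\ln(|\mathcal Y|+1)\rceil$. There are permutations $(\pi_u)_{u\in\mathcal U}$ of $\Omega=\mathcal S\times\mathcal Y\times\mathcal R$ such that, for every $f:\Omega\to[0,1]$ and independent uniform $u,s,r$,
\[
\Ex_{u,s}\max_y\big(\Ex_r f(\pi_u(s,y,r))-\bar f\big)_+\le2\delta .
\]
\end{lem}

\begin{IEEEproof}
The left side is convex in $f$, so we may take $f$ to be $\{0,1\}$-valued. It suffices that, for each such $f$, fewer than $\delta|\mathcal U||\mathcal S|$ pairs $(u,s)$ admit a $y$ with $\Ex_rf(\pi_u(s,y,r))>\bar f+\delta$.

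Choose the permutations independently and uniformly. Fix $f$ and a partial map $(u,s)\mapsto y$ defined on at least $\delta|\mathcal U||\mathcal S|$ pairs. For each $u$, the resulting points $\pi_u(s,y,r)$ form a sample without replacement. The moment generating function of the sum of $f$ over such a sample is at most that for sampling with replacement~\cite{Hoef}. So Hoeffding's bound applies, and the average of $f$ over all these points exceeds $\bar f+\delta$ with probability at most $\exp(-2\Lambda)$, where $\Lambda=\delta^3|\mathcal U||\mathcal S||\mathcal R|$. There are $2^{|\Omega|}<\exp(\Lambda)$ functions $f$ and at most $(|\mathcal Y|+1)^{|\mathcal U||\mathcal S|}\le\exp(\Lambda)$ partial maps. A union bound finishes the proof.
\end{IEEEproof}

\head{Pad Design Scheme.}
Fix a design with error $\delta<1$ over a field of size $q\ge N$, and a large integer $J$. The following objects are public.

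Let $\mathcal U=\F^{L\times J}$ and $\mathcal S=\F^{(N-L)\times J}$. For $\bV\in\F^{N\times J}$, let $u(\bV)\in\mathcal U$ consist of its first $L$ rows. Let $s(\bV)=\mathbf H\bV\in\mathcal S$, where $\mathbf H$ is an $(N-L)\times N$ Vandermonde matrix with distinct nodes. Any $N-L$ columns of $\mathbf H$ are independent, so $\bV$ is determined by $s(\bV)$ together with \emph{any} $L$ of its rows. In particular, $\bV\mapsto(u(\bV),s(\bV))$ is a bijection.

Let $\mathcal M$ be a cyclic group of order $\lfloor\delta^3|\mathcal U|\rfloor$, and let $\Gamma$ be a set of size $\lceil\delta^{-3}\rceil$. Lemma~\ref{lem:mix} with a one-point first factor gives permutations $(\pi_u)_{u\in\mathcal U}$ of $\mathcal M\times\mathcal R$. With a one-point second factor, it gives permutations $(\pi'_\gamma)_{\gamma\in\Gamma}$ of $\mathcal S\times\mathcal R'$.

Let $\mathcal H$ be a family of $O(J)$ maps from $\F^{N\times J}$ to $[\lceil2/\delta\rceil]$ such that any two distinct inputs collide under at most a $\delta$ fraction of the maps. Random maps will do, by Hoeffding's inequality and a union bound over the pairs of inputs.

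\begin{itemize}
\item \textbf{Key generation:} Independently and uniformly choose $\bX\in\F^{R\times J}$, $h\in\mathcal H$, $r\in\mathcal R$, $r'\in\mathcal R'$, and a permutation $\tau_i$ of $\mathcal T\times\Gamma$ for each hash value $i$. These form $K_0$. Independently sample $(t_e,I_e)_{e\in E}$. For each edge $e$, choose independent uniform $\bY_e\in\F^{N\times J}$, $\gamma_e\in\Gamma$, and $p_e\in\mathcal M$, and set
\[
z_e=\tau_{h(\bY_e)}^{-1}(t_e,\gamma_e),\qquad \bV_e=\bG(t_e)\bX+\bY_e .
\]
The tail of $e$ receives $(\bY_e,z_e,p_e)$. The head receives $\gamma_e$, $p_e$, $I_e$, and the rows $I_e$ of $\bV_e$.
\item \textbf{Encryption:} To send $M$ along $e$, submit $(\bY_e,z_e,M+p_e)$.
\item \textbf{Sanitization:} On input $(\bY,z,y)$, compute $(t,\gamma)=\tau_{h(\bY)}(z)$ and $\bV=\bG(t)\bX+\bY$. Broadcast
\[
\mathsf{Mix}(\gamma,\bV,y;r,r')=\big(\pi'_\gamma(s(\bV),r'),\ \pi_{u(\bV)}(y,r)\big).
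\]
\item \textbf{Decryption:} Use $\gamma_e$ to obtain $s(\bV_e)$, and combine it with the known rows to obtain $\bV_e$. Invert $\pi_{u(\bV_e)}$ and subtract $p_e$.
\end{itemize}

\head{Efficiency.}
As $J\to\infty$ with the design fixed,
\begin{equation}\label{eq:lengths}
\ell=LJ\log q-O(1),\qquad \lambda=NJ\log q+O(\log J),\qquad \kappa=RJ\log q+O(\log J).
\end{equation}
The unsanitized ciphertext has $(N+L)J\log q+O(1)$ bits, and a party stores at most this much per incident edge. The sanitizer is deterministic.

\head{Security.}
The scheme achieves the ratios of the design.

\begin{thm}\label{thm:compile}
Suppose that for every $\delta>0$ there is an $(R,N,L)$ pad design for $E$ with error $\delta$, over a field of size at least $N$, with $N/L\le\alpha$ and $R/L\le\rho$. Then $\sigma(E,\alpha)\le\rho$.
\end{thm}

\begin{IEEEproof}
Correctness is immediate. By~\eqref{eq:lengths}, it is enough to prove the no-read rule, and the no-write rule with $\epsilon=O(|E|^2\delta)$ for large $J$.

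For the no-read rule, fix $e=(a,b)$ and consider the view $(K_0,K_{[n]\setminus\{a,b\}})$. If an edge $e'$ goes from $\{a,b\}$ to another party, then the rows of $\bV_{e'}$ in the view are masked by $\bY_{e'}$, which occurs nowhere else in the view or in $C$. We may replace these rows by independent noise. The view is then a function of $K_0$, this noise, the variables conditioned on in (D1), and $(\bY_{e'},\gamma_{e'},p_{e'})_{e'\ne e}$. Hence $(\bY_e,t_e,\gamma_e,p_e)$ is uniform given the view. For fixed $K_0$ and $M$, this tuple is mapped bijectively to $C$.

For the no-write rule, fix $A$ and $B$. By convexity, we may assume that the leaker's ciphertext $(\bY,z,y)$ is a function of $K_A$. We must bound $\Ex[f(\tilde C')-\bar f]$ for every test $f:\mathcal C'\to[0,1]$ chosen as a function of $K_B$.

\emph{Step 1: Idealizing the labels.}
Consider an ideal experiment in which the labels $z_e$ are uniform and independent of everything else. If $(\bY,z)=(\bY_e,z_e)$ for an edge $e$ with tail in $A$, the sanitizer uses $(t_e,\gamma_e)$ for the first such $e$. Otherwise, it uses an independent uniform pair $(t^*,\gamma^*)$. Sampling the $\tau_i$ lazily couples the real and ideal experiments so that they agree unless
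\begin{enumerate}
\item $h(\bY_e)=h(\bY_{e'})$ for some $e\ne e'$;
\item $\bY\ne\bY_e$ but $h(\bY)=h(\bY_e)$ for some $e$;
\item $z=z_e$ for some $e$ with tail outside $A$; or
\item $(t^*,\gamma^*)=(t_e,\gamma_e)$ for some $e$.
\end{enumerate}
In the ideal experiment, $h$ is independent of all party keys, the labels in 3) are independent of $K_A$, and $|\Gamma|\ge1/\delta$. So these events have total probability $O(|E|^2\delta)$ once $q^{NJ}\ge1/\delta$. From now on we work in the ideal experiment.

\emph{Step 2: A uniform pad defeats every payload.}
Define
\[
\gain_f(\gamma,\bV)=\max_y\big(\Ex_{r,r'}f(\mathsf{Mix}(\gamma,\bV,y;r,r'))-\bar f\big)_+ .
\]
For fixed $f$, we claim that its mean over uniform $(\gamma,\bV)$ is at most $4\delta$. Write $u=u(\bV)$ and $s=s(\bV)$. Let $f_{\gamma,s}=\Ex_{r'}f(\pi'_\gamma(s,r'),\cdot)$, and let $f_1$ be $f$ averaged over its second argument. The expression inside $(\cdot)_+$ equals
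\[
\big(\Ex_rf_{\gamma,s}(\pi_u(y,r))-\bar f_{\gamma,s}\big)+\big(\Ex_{r'}f_1(\pi'_\gamma(s,r'))-\bar f_1\big).
\]
Apply Lemma~\ref{lem:mix} to the first term for each fixed $(\gamma,s)$, and then to the second term. This proves the claim.

\emph{Step 3: Every available pad is uniform to the listener.}
Let $\bV^*=\bG(t^*)\bX+\bY$. The seeds $r,r'$ are independent of everything else, and gains are nonnegative. Hence
\begin{equation}\label{eq:gains}
\Ex[f(\tilde C')-\bar f]\le\Ex\,\gain_f(\gamma^*,\bV^*)+\sum_{e=(a,b)\in E:\ a\in A}\Ex\,\gain_f(\gamma_e,\bV_e).
\end{equation}
For any set $S$ of parties, condition on $(t_e,I_e)_{e\in E}$ and $K_S$. Then $\bX$ is uniform subject to prescribed values of $\bw\bX$ for $\bw\in\cW_S$, because the rows belonging to edges that enter $S$ from outside are masked. So $\bG(t)\bX$ is conditionally uniform whenever $t$ is free for $S$.

For $e=(a,b)$ with $a\in A$, take $S=B(a)\supseteq B$. The conditioning fixes $f$ and $\bY_e$, and leaves $\gamma_e$ independent and uniform since $b\notin S$. By (D2) and Step~2, the term of $e$ in~\eqref{eq:gains} is at most $5\delta$. For the first term, take $S=[n]$, which fixes $f$ and $\bY$, and use (D3). Thus~\eqref{eq:gains} is at most $5(|E|+1)\delta$.
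\end{IEEEproof}

\section{Our Designs for General Access Policies}\label{sec:designs}

We use two basic designs and two ways to combine them. In this section, edge sets may be empty. The first design has no expansion and gives each sender a single tag.

\begin{lem}\label{lem:forest}
Over a field of size $q$, every $E$ has a $(\varphi(E)+1,1,1)$ pad design with error $1/q$.
\end{lem}

\begin{IEEEproof}
Write $\varphi=\varphi(E)$. Let $\mathcal T=\F^{\varphi+1}$, and let $\bG(t)$ be the single row $t$. Choose $t_1,\ldots,t_n\in\mathcal T$ uniformly, subject to summing to zero on each sink component. Set $t_{(a,b)}=t_a$.

Let $(a,b)\in E$. If $a$ lies in a sink component, then $b$ lies in the same one. So $t_a$ is uniform given $(t_i)_{i\ne a,b}$, which is (D1).

Omitting one party from each sink component leaves $\varphi$ independent uniform vectors, whose span contains every $t_i$. A fresh tag lies in this span with probability at most $1/q$, which is (D3). These $\varphi$ vectors are linearly dependent with probability at most $\sum_{i\ge2}q^{-i}\le1/q$. Otherwise, the component sums generate all linear relations among the $t_i$, so every relation involving $t_a$ also involves $t_b$. An edge inside $B(a)$ has neither $a$ nor $b$ as its tail. Hence $t_a\notin\cW_{B(a)}$, which is (D2).
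\end{IEEEproof}

The second design performs the alignment. Its ratios do not depend on the number of senders.

\begin{lem}\label{lem:star}
Let $k\ge1$ and $T>d$ be integers. Over any finite field, a star with $d$ edges has a pad design with error $d/T$ and
\[
N=(k+1)^T,\qquad R/N=k+1,\qquad N/L=1+1/k .
\]
\end{lem}

\begin{IEEEproof}
Let $\mathcal T=[T]$. Index the rows by $\bx\in\Z_{k+1}^T$ and the columns by $\Z_{k+1}\times\Z_{k+1}^T$. Row $\bx$ of $\bG(t)$ has ones in the columns
\[
(j,\ \bx+j\mathbf 1_t),\qquad j\in\Z_{k+1},
\]
and zeros elsewhere, where $\mathbf 1_t$ is the $t$-th unit vector. The rows of $\bG(t)$ have disjoint supports.

Choose the $t_e$ independently and uniformly, and let $D$ be the set of chosen tags. Put $\chi(\bx)=\sum_{t\notin D}x_t$, and set $I_e=\{\bx:\chi(\bx)\ne0\}$ for every $e$. Since $D\ne[T]$, we have $L=kN/(k+1)$.

All edges have the same head, so no $I_{e'}$ is conditioned on in (D1), and (D1) holds. For the same reason $\cW_{B(a)}=0$ for every sender $a$, which gives (D2).

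Call a column $(j,\bx)$ \emph{hidden} if $\chi(\bx)=0$. For $t\in D$, we have $\chi(\bx+j\mathbf 1_t)=\chi(\bx)$. Hence $\cW_{[n]}$ vanishes on all hidden columns. For $t\notin D$, we have $\chi(\bx+j\mathbf 1_t)=\chi(\bx)+j$, so every row of $\bG(t)$ has a one in a hidden column of its own. Every $t\notin D$ is therefore free for $[n]$, which gives (D3).
\end{IEEEproof}

\begin{lem}\label{lem:combine}
Suppose that disjoint edge sets $E_1,E_2$ on $[n]$ have pad designs over the same field, with errors $\delta_1,\delta_2$. Then $E_1\cup E_2$ has the following designs, each with error $\delta_1+\delta_2$:
\begin{itemize}
\item a \emph{sum}, in which the ratios $R/L$ add and the ratios $N/L$ add;
\item a \emph{product}, in which the ratios $R/N$ multiply and $N/L$ is the larger of the two.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Sample the two designs independently, and use pairs $(t^1,t^2)$ as tags. An edge of $E_i$ keeps its tag as component $i$ and gets a fresh uniform tag as the other component. Below, its row set depends only on its old row set, so (D1) is preserved.

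For the sum, $\bG(t^1,t^2)$ is block diagonal with $L_2$ copies of $\bG_1(t^1)$ and $L_1$ copies of $\bG_2(t^2)$. The new $I_e$ is the union of the copies of the old one, so $L=L_1L_2$. Then $\cW_B$ lies in the direct sum of the copies of $\cW_B^1$ and $\cW_B^2$.

For the product, let $\bG(t^1,t^2)=\bG_1(t^1)\otimes\bG_2(t^2)$ and $L=\min\{L_1N_2,N_1L_2\}$. The new row set consists of the first $L$ elements of $I_e\times[N_2]$ if $e\in E_1$, and of $[N_1]\times I_e$ if $e\in E_2$. Then $\cW_B$ lies in the kernel of the quotient map onto $(\F^{R_1}/\cW_B^1)\otimes(\F^{R_2}/\cW_B^2)$.

In both cases, a tag is free for $B$ whenever both of its components are. This gives (D3). Freeness passes to subsets, and $B(a)$ only shrinks when edges are added. So (D2) for an edge follows from (D2) for its own design and (D3) for the other.
\end{IEEEproof}

\begin{cor}\label{cor:upper}
For every policy $E$, every $Q\subseteq[n]$, and every integer $k\ge1$,
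\begin{align}
\sigma(E,2|Q|+1)&\le\varphi(E-Q)+5|Q|+1,\label{eq:sum}\\
\sigma(E,1+1/k)&\le2(|Q|+1)\,(\varphi(E-Q)+1)\,(k+1)^{|Q|}.\label{eq:product}
\end{align}
\end{cor}

\begin{IEEEproof}
Split $E$ into the stars entering the parties of $Q$ and a remainder $E_0$. A forest has at most $|Q|$ edges with tail in $Q$, so $\varphi(E_0)\le\varphi(E-Q)+|Q|$. Use Lemma~\ref{lem:forest} for $E_0$ and Lemma~\ref{lem:star} for the stars.

For~\eqref{eq:sum}, take the sum with $k=1$, so that each star has $R/L=4$ and $N/L=2$. For~\eqref{eq:product}, take the product, which has $R/L\le(1+1/k)(\varphi(E_0)+1)(k+1)^{|Q|}$. In both cases $N$ does not depend on $q$. So we can make $T$ large, then make $q$ large, and apply Theorem~\ref{thm:compile}.
\end{IEEEproof}

\section{Optimality of Our Schemes}\label{sec:lower}

Fix an arbitrary scheme for $E$, and put $\xi=\epsilon\lambda+1$. In the limit defining $\sigma(E,\alpha)$, we have $\xi/\ell\to0$. The no-write rule implies
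\begin{equation}\label{eq:fano}
H(\tilde C'\mid K_B)\ge\lambda-\xi .
\end{equation}
To see this, couple $\tilde C'$ with a uniform $U$ independent of $K_B$ so that they differ with probability at most $\epsilon$. Then $\lambda\le H(\tilde C'\mid K_B)+H(U\mid\tilde C')$, and Fano's inequality bounds the last term by $\xi$.

Although the scheme is used only once, we may query the sanitizer repeatedly in a thought experiment. Let $Z_1,Z_2,\ldots$ be independent uniform elements of $\mathcal C$, and let $Z'_i\leftarrow\mathsf{San}(K_0,Z_i)$ with fresh coins. Call $(Z_i,Z'_i)$ a \emph{probe}. Put $\omega=H(Z'_1\mid Z_1,K_0)$, $\Delta=\lambda-\ell-\omega$, and
\[
g_B(i)=I(K_0;Z'_{[i]}\mid Z_{[i]},K_B)=H(Z'_{[i]}\mid Z_{[i]},K_B)-i\omega .
\]
Then $g_B(0)=0$ and $g_B(i)\le H(K_0\mid K_B)\le\kappa$. The function $g_B$ is concave, since the probes are exchangeable and conditioning reduces entropy.

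If a uniform message $M$ is sent honestly to party $b$, correctness gives $I(M;C'\mid K_b)=\ell$, so
\begin{equation}\label{eq:decode}
H(C'\mid K_b,M)\le\lambda-\ell .
\end{equation}
By the no-read rule, $\omega=H(C'\mid C,K_0)=H(C'\mid C,K_0,K_b,M)$. Hence $0\le\Delta\le\lambda-\ell$. Applying~\eqref{eq:fano} with $A=\emptyset$ to each fixed ciphertext gives, for every $B$,
\begin{equation}\label{eq:first}
g_B(1)\ge\ell+\Delta-\xi .
\end{equation}
Our three main lower bounds follow from~\eqref{eq:first} and the next inequality.

\begin{lem}\label{lem:peel}
Let $B,G\subseteq[n]$ be disjoint, and suppose that $G$ contains the endpoints of a forest in $E$ with $i\ge0$ edges. For every $j\ge1$,
\begin{align}
g_B(i+j)-g_B(i)&\ge g_{B\cup G}(j)-i\Delta,\label{eq:peel}\\
\frac{g_B(i+1)}{i+1}&\ge\frac{g_{B\cup G}(j)}{j}-\frac ij\,\Delta .\label{eq:average}
\end{align}
\end{lem}

\begin{IEEEproof}
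Order the forest so that each edge precedes the edge leaving its head, if there is one. Then neither endpoint of an edge is the tail of an earlier edge. Send an independent uniform message along each edge, with fresh coins. Let $\mathbf M,\mathbf C,\mathbf C'$ be the lists of messages, ciphertexts, and sanitized ciphertexts.

The ciphertexts preceding that of $(a,b)$ are computed without $K_a$ and $K_b$. By the no-read rule, each ciphertext is thus uniform given $K_0$, $K_B$, and the earlier ones. So, jointly with $(K_0,K_B)$, the pair $(\mathbf C,\mathbf C')$ is distributed as $i$ probes. Let $(\mathbf Z,\mathbf Z')$ be $j$ further probes, and let $P=(\mathbf Z,\mathbf C,\mathbf M,K_{B\cup G})$. Then
\begin{align*}
g_B(i+j)-g_B(i)+j\omega
&=H(\mathbf Z'\mid\mathbf Z,\mathbf C,\mathbf C',K_B)\\
&\ge H(\mathbf Z'\mid P,\mathbf C')\\
&=H(\mathbf Z'\mid P)-H(\mathbf C'\mid P)+H(\mathbf C'\mid P,\mathbf Z').
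\end{align*}
Since $(\mathbf C,\mathbf M)$ is generated from $K_G$ and independent randomness, the first term is $g_{B\cup G}(j)+j\omega$. By~\eqref{eq:decode}, $H(\mathbf C'\mid P)\le i(\lambda-\ell)$. The last term is at least $H(\mathbf C'\mid P,\mathbf Z',K_0)=i\omega$. This proves~\eqref{eq:peel}. Concavity gives
\[
\frac{g_B(i+1)}{i+1}\ge g_B(i+1)-g_B(i)\ge\frac{g_B(i+j)-g_B(i)}{j},
\]
and~\eqref{eq:average} follows.
\end{IEEEproof}

\begin{thm}\label{thm:one}
For every policy $E$, we have $\sigma(E,1)=n-c(E)+1$.
\end{thm}

\begin{IEEEproof}
The upper bound is~\eqref{eq:sum} with $Q=\emptyset$. For the lower bound, use~\eqref{eq:average} with $B=\emptyset$, $G=[n]$, $i=\varphi(E)$, and $j=1$. With~\eqref{eq:first}, this gives
\[
\kappa\ge(\varphi(E)+1)\big(\ell-\xi-\varphi(E)(\lambda-\ell)\big).
\]
Divide by $\ell$ and let $\lambda/\ell\to1$ and $\xi/\ell\to0$.
\end{IEEEproof}

\begin{thm}\label{thm:matching}
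For every policy $E$ with matching number $\nu$,
\[
\nu+1\le\sigma(E)\le\sigma(E,2\nu+1)\le5\nu+1 .
\]
\end{thm}

\begin{IEEEproof}
If $G$ consists of the endpoints of an edge outside $B$, then~\eqref{eq:peel} with $i=1$ and~\eqref{eq:first} give
\[
g_B(j+1)\ge g_B(1)-\Delta+g_{B\cup G}(j)\ge\ell-\xi+g_{B\cup G}(j).
\]
Start from $g_\emptyset(\nu+1)$, apply this to each edge of a maximum matching, and finish with~\eqref{eq:first}. We obtain $\kappa\ge(\nu+1)(\ell-\xi)$.

For the upper bound, the Tutte--Berge formula~\cite{Berge} provides a set $Q$ with $\nu=|Q|+\sum_i\lfloor v_i/2\rfloor$, where the $v_i$ are the vertex counts of the components of $E-Q$ with directions ignored. In each component some party is not a tail of a given forest. Hence
\[
\varphi(E-Q)\le\sum_i(v_i-1)\le2(\nu-|Q|).
\]
Now apply~\eqref{eq:sum} and $|Q|\le\nu$.
\end{IEEEproof}

\begin{cor}\label{cor:examples}
A star with $d\ge2$ edges has $\sigma(E,1)=d+1$ and $3\le\sigma(E)\le\sigma(E,2)\le4$. The Bell--LaPadula policy $E=\{(a,b):a<b\}$ has $\sigma(E,\alpha)=n$ for every $\alpha\ge1$.
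\end{cor}

\begin{IEEEproof}
The values at $\alpha=1$ come from Theorem~\ref{thm:one}. The bound $4$ comes from Lemma~\ref{lem:star} with $k=1$ and Theorem~\ref{thm:compile}. For the bound $3$, sum~\eqref{eq:peel} over $i=0,1,2$ with $j=1$ to get $g_\emptyset(3)\ge3(\ell+\Delta-\xi)-3\Delta$.

For Bell--LaPadula, let $a<n$ send a uniform $M$ to $a+1$ using coins $\Theta$. No edge goes from $\{a\}$ to $[a]$, so~\eqref{eq:fano} gives $H(C'\mid K_{[a]},M,\Theta)\ge\lambda-\xi$. Together with~\eqref{eq:decode} and data processing,
\[
I(K_0;K_{a+1}\mid K_{[a]})\ge I(C';K_{a+1}\mid K_{[a]},M,\Theta)\ge\ell-\xi .
\]
Sum over $a$ and add $H(K_0\mid K_{[n]})\ge g_{[n]}(1)\ge\ell-\xi$ to get $\kappa\ge n(\ell-\xi)$.
\end{IEEEproof}

\head{Small Expansion.}
We now show that the product construction gives the right tradeoff. Define
\[
\Psi_k(E)=\min_{Q\subseteq[n]}\ (\varphi(E-Q)+1)\,(k+1)^{|Q|}.
\]
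By~\eqref{eq:average}, each additional vertex-disjoint forest, if large enough, multiplies the number of informative probes by about $k$. So we need disjoint forests of geometrically growing sizes.

\begin{lem}\label{lem:pack}
Let $0\le n_1\le\cdots\le n_m$ be integers. Suppose that $\varphi(E-Q)\ge6m^2n_{m-|Q|}$ whenever $|Q|<m$. Then $E$ contains vertex-disjoint forests with $n_1,\ldots,n_m$ edges.
\end{lem}

\begin{IEEEproof}
Use induction on $m$. The cases $m=0$ and $n_m=0$ are trivial.

Suppose that some party $b$ has in-degree at least $2mn_m$. The graph $E-\{b\}$ satisfies the hypothesis for $n_1,\ldots,n_{m-1}$, so it contains the first $m-1$ forests. These use at most $2(m-1)n_m$ parties. A star on $b$ and $n_m$ unused in-neighbors is the last forest.

Otherwise, take a forest with at least $6m^2n_m$ edges. Divide its edges according to the parity of the distance from the head to its root. The larger class consists of vertex-disjoint stars with at least $3m^2n_m$ edges in total, and each star has fewer than $2mn_m$ edges. Collect whole stars into a group until it has at least $n_m$ edges. Such a group has at most $3mn_m$ edges, so we can form $m$ groups. Discard the surplus edges.
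\end{IEEEproof}

\begin{thm}\label{thm:tradeoff}
Let $E$ be a policy, and let $k,m\ge1$ be integers with $\Psi_k(E)\le(k+1)^m$. Then
\[
\frac{\Psi_k(E)}{24m^2(4m)^m}\le\sigma(E,1+1/k)\le2(m+1)\Psi_k(E).
\]
One can always take $m=\min\{2\nu(E),\ \lceil\log n/\log(k+1)\rceil\}$.
\end{thm}

\begin{IEEEproof}
For the last statement, let $Q$ be the vertex set of a maximum matching, or the empty set. A minimizing $Q$ has $|Q|\le m$, so~\eqref{eq:product} gives the upper bound.

For the lower bound, write $\Psi=\Psi_k(E)$ and set
\[
\beta=\frac{k}{2m},\qquad y=\frac{\Psi}{12m^2}\Big(\frac{\beta}{k+1}\Big)^m,\qquad n_j=\lfloor y\beta^{j-m}\rfloor\quad(0\le j\le m).
\]
Since $\beta/(k+1)\ge1/(4m)$, it suffices to show $\sigma(E,1+1/k)\ge y/2$. By Theorem~\ref{thm:matching}, we may assume $y\ge1$. We have $y\beta^{-m}<1$, so $n_0=0$ and $\beta>1$. The $n_j$ are therefore nondecreasing, and $n_j\le\beta(n_{j-1}+1)$.

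For $|Q|=i<m$, the definition of $\Psi$ and the inequality $\beta\le k+1$ give
\[
\varphi(E-Q)+1\ge\Psi(k+1)^{-i}\ge12m^2y\beta^{-i}\ge12m^2n_{m-i}.
\]
Hence $\varphi(E-Q)\ge6m^2n_{m-i}$, whether or not $n_{m-i}$ is zero. By Lemma~\ref{lem:pack}, there are disjoint sets $G_1,\ldots,G_m$ such that $G_j$ carries a forest with $n_j$ edges.

Let $B_j=G_{j+1}\cup\cdots\cup G_m$ and $x_j=g_{B_j}(n_j+1)/(n_j+1)$. Then $x_0\ge\ell-\xi$ by~\eqref{eq:first}, and $x_j\ge x_{j-1}-\beta\Delta$ by~\eqref{eq:average}. So
\[
\kappa\ge(n_m+1)\,x_m\ge(n_m+1)\Big(\ell-\xi-\frac k2(\lambda-\ell)\Big).
\]
At expansion $1+1/k$, the last factor is at least $(1/2-o(1))\ell$. Finally, $n_m+1>y$.
\end{IEEEproof}

For a star with $d$ edges, $\Psi_k=\min\{d,k\}+1$. For two vertex-disjoint stars with $1\le d_1\le d_2$ edges, the theorem gives $\sigma(E,1+1/k)=\Theta(\min\{d_2,\ d_1k,\ k^2\})$.

\section{Our Scheme for Short Messages}\label{sec:short}

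The design of Lemma~\ref{lem:star} has exponentially many rows. For a star and a constant-size message, we can use nonlinear pads instead.

We need the matching vectors of Grolmusz~\cite{Grol}, in the form used in~\cite{DG}. For every $T\ge3$, there are $T$ pairs $\bv_t,\bw_t\in\Z_6^N$, with $N=\exp(O(\sqrt{\log T\log\log T}))$, such that $\langle\bv_t,\bw_t\rangle=0$ and $\langle\bv_t,\bw_j\rangle\in\{1,3,4\}$ for $j\ne t$. Replacing them by $(1,-\bv_t)$ and $(1,\bw_t)$, we assume instead that $\langle\bv_t,\bw_t\rangle=1$, and that for $j\ne t$ the product $\langle\bv_t,\bw_j\rangle$ vanishes modulo $2$ or modulo $3$.

Index the pairs by $\Z_T$. For $D\subseteq\Z_T$, define $\Phi_D:\F_2^N\to\F_3^N$ by
\[
\Phi_D(\bx)=\sum_{j\notin D}(-1)^{\langle\bx,\bw_j\rangle}\bw_j ,
\]
where vectors are reduced modulo $2$ or $3$ as the context requires. Then, in $\F_3$,
\begin{equation}\label{eq:mv}
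\langle\bv_t,\ \Phi_D(\bx+\bv_t)-\Phi_D(\bx)\rangle=\mathbf 1\{t\notin D\}\,(-1)^{\langle\bx,\bw_t\rangle},
\end{equation}
because every term with $j\ne t$ vanishes and $-2=1$.

\head{Matching Vector Scheme.}
Let the senders be $1,\ldots,d$, let $b$ be the receiver, and let $\mathcal M=\F_3$. Put $T=\lceil3d/\epsilon\rceil$ and $J=\lceil\log(2/\epsilon)\rceil$. Take $(\pi_u)_{u\in\mathcal U}$ from Lemma~\ref{lem:mix} with $\delta=\epsilon/2$, a one-point $\mathcal S$, $\mathcal Y=(\F_2^N)^J\times\F_3$, and $|\mathcal U|=\lceil\delta^{-3}|\mathcal Y|\rceil$.

\begin{itemize}
\item \textbf{Key generation:} The key $K_0$ consists of independent uniform $\tau\in\Z_T$, $\mathbf g\in\F_3^N$, $u\in\mathcal U$, $r\in\mathcal R$, and $\bx_i\in\F_2^N$, $\mu_i\in\{0,1\}$ for $i\in[J]$. Choose independent uniform $t_a\in\Z_T$ and $p_a\in\F_3$, and let $D=\{t_1,\ldots,t_d\}$. Sender $a$ receives $(t_a-\tau,p_a)$. The receiver gets all $(t_a,p_a)$, the index $u$, and $\mathbf y=\mathbf g+\sum_i\Phi_D(\bx_i)$.
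\item \textbf{Encryption:} Sender $a$ submits $(t_a-\tau,\ M+p_a)$.
\item \textbf{Sanitization:} On input $(z,y)$, put $t=z+\tau$ and $\bx'_i=\bx_i+\mu_i\bv_t$. Broadcast $\pi_u\big((\bx'_1,\ldots,\bx'_J,\ y+\langle\bv_t,\mathbf g\rangle),\ r\big)$.
\item \textbf{Decryption:} Invert $\pi_u$, and subtract $p_a+\langle\bv_{t_a},\ \mathbf y-\sum_i\Phi_D(\bx'_i)\rangle$ from the symbol in $\F_3$.
\end{itemize}

\begin{thm}\label{thm:short}
For a star with $d$ edges, message space $\F_3$, and $0<\epsilon\le1/2$, this is an ACE scheme with distance $\epsilon$. Its sanitizer key and both ciphertexts have $\exp(O(\sqrt{\log T\log\log T}))$ bits, where $T=\lceil3d/\epsilon\rceil$.
\end{thm}

\begin{IEEEproof}
All three lengths are $O(NJ+\log T)$. The no-read rule holds because $(t_a,p_a)$ is independent of $K_0$ and the other senders' keys. Since $\bx_i=\bx'_i+\mu_i\bv_t$ over $\F_2$, identity~\eqref{eq:mv} gives
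\begin{equation}\label{eq:mvpad}
\langle\bv_t,\mathbf g\rangle=\Big\langle\bv_t,\ \mathbf y-\sum_i\Phi_D(\bx'_i)\Big\rangle-\mathbf 1\{t\notin D\}\sum_i\mu_i(-1)^{\langle\bx'_i,\bw_t\rangle}.
\end{equation}
Taking $t=t_a\in D$ proves correctness.

For the no-write rule, suppose first that $b\notin B$. Then $u$ is independent of $K_B$, and $r$ is independent of $(u,K_B)$ and the other argument of $\pi_u$. Lemma~\ref{lem:mix} bounds the advantage of every test by $2\delta=\epsilon$.

Now suppose that $b\in B$. Then $A$ contains no sender, so $\tau$ is independent of $(z,D)$, and $t\in D$ with probability at most $d/T$. Condition on all party keys, $\tau$, and $(z,y)$, with $t\notin D$. Since $\mathbf g$ masks $\mathbf y$, the variables $\bx'_i$, $\mu_i$, and $r$ are still independent and uniform. Given the $\bx'_i$, both nontrivial Fourier coefficients of the distribution of the last sum in~\eqref{eq:mvpad} have modulus $2^{-J}$. So this sum is within $2^{-J}$ of uniform on $\F_3$. The whole input of the permutation $\pi_u$, and hence its output, is then within $2^{-J}$ of uniform. The total distance is at most $d/T+2^{-J}\le\epsilon$.
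\end{IEEEproof}

\section{Concluding Remarks}

For long messages, the secret that a one-time unconditionally secure sanitizer must keep is measured by a forest of the policy if the broadcast has no expansion, and by a matching if expansion is allowed. For policies such as large stars, no scheme minimizes the broadcast and the sanitizer key together.

Several gaps remain. We do not know the best constant in Theorem~\ref{thm:matching}, and even for large stars we only place $\sigma(E)$ between $3$ and $4$. The bounds in Theorem~\ref{thm:tradeoff} separate when $k$ is fixed and the matching number grows. For instance, at expansion $2$, our key rate for $\nu$ large disjoint stars is exponential in $\nu$, while our lower bound is linear. It would also be useful to replace Lemma~\ref{lem:mix} by efficiently computable permutations with the same rates.

\end{document}
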